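# Lagrangian Learning of Fairness-Oriented Treatment Rules Has Cube-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-oriented individualized treatment rule maximizes the mean outcome subject to a lower bound on a quantile. The existing root-$n$ theory concerns the solution of the constrained sample problem, whereas the rule is computed from the Lagrangian dual. We ask how much is lost between the two. For every class of rules, however smooth or convex, we show that the Lagrangian reaches only $\mathcal O(n^{1/3})$ values of the sample quantile, in expectation, over a fixed range of multipliers and thresholds. Under mild conditions it follows that, at almost every binding threshold, no choice of multiplier gives an error of smaller order than $n^{-1/3}$. For logistic rules we show that this rate is exact, and we derive the limit laws of the regret, the multiplier and the duality gap. Averaging two dual solutions restores the root-$n$ rate. With one constraint per group, the dual can also fail to be fair. If the protections of two groups compete, then with asymptotic probability at least one half every dual solution violates a constraint.

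**Keywords:** Cube-Root Asymptotics, Duality Gap, Individualized Treatment Rule, Quantile

## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's characteristics. Most methods for estimating such rules target the mean outcome (Murphy, 2003; Zhang et al., 2012; Zhao et al., 2012). Concern for patients who respond poorly has led to criteria based on quantiles (Linn et al., 2017; Wang et al., 2018; Lei and Qu, 2026). Fang, Wang and Wang (2023), henceforth FWW, combine the two aims. Their fairness-oriented ITR maximizes the mean subject to the $\tau$-th quantile being at least $q$.

FWW state an $n^{-1/2}$ rate for the value of the solution to the constrained sample problem. Since that problem is nonconvex, they compute a different estimator, which maximizes the sample mean plus a multiple of the sample quantile. Their Theorem 2 bounds the difference between the two sample means by the multiplier times the difference between the two sample quantiles. It does not give the order of either difference. We therefore ask: *is the dual solution as accurate as the estimator it replaces?*

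One might expect so, at least for smooth stochastic rules and a population problem with no duality gap. We show that it is not. The error of the dual solution is at least of order $n^{-1/3}$ at almost every binding threshold, whatever the class and even if an oracle tunes the multiplier. The cause is the random spacing of the order statistics, which makes the sample mean–quantile frontier locally Brownian. A Lagrangian finds only the points where a frontier touches its concave majorant (Everett, 1963), and here those points are sparse. For logistic rules we obtain the exact limit law and a simple correction. We also study the extension to group constraints that FWW propose as future work. There, the signs of the mixed derivatives of the population frontier govern whether the dual returns a fair rule at all.

Our results are related to two lines of work. The first bounds duality gaps for separable problems (Aubin and Ekeland, 1976) and for learning under expectation constraints (Agarwal et al., 2018; Chamon et al., 2023; Rahimi et al., 2026). In those learning problems, randomization or a rich class closes the gap. Neither does so for a sample quantile. Lagrangian methods for quantile constraints also appear in Jung et al. (2022) and Cunha and Zaman (2026), with other quantile estimators.

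The second line is cube-root asymptotics (Kim and Pollard, 1990). Wang et al. (2018) find this rate for the index of a deterministic quantile-optimal rule, whose value still converges at the root-$n$ rate. Here the value itself converges slowly. Groeneboom (1989, 2011) describes the concave majorant that appears in our limit, and counts the vertices of the Grenander estimator for a smooth decreasing density. Wang (1994) finds the $n^{-2/3}$ distance between an empirical distribution function and its majorant. The idea of counting linear pieces by a divergence and integrating by parts is taken from the work of Meyer and Woodroofe (2000) on isotonic regression. We apply it to a vector field on the order statistics, which requires no regularity of the class or of its frontier.

**Paper Organization.** Section 2 gives the setup and an example. Section 3 treats arbitrary classes, Section 4 logistic rules, and Section 5 group constraints. Section 6 discusses the scope of the results. The proofs are in the Appendix.

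## 2 The Fairness-Oriented Problem and Its Dual

### 2.1 Notation and Setup

We observe independent copies $(H_i,Y_i)$, $i=1,\dots,n$, of $(H,Y)$. Here $Y$ is the outcome, with larger values preferred, and $H$ collects the covariates and treatments. Fix $\tau\in(0,1)$ and a class $\mathbb D$ of rules. Let $M(f)$ and $Q(f)$ be the mean and the $\tau$-th quantile of the potential outcome under $f$. The population frontier is
$$V(q)=\sup\{M(f):f\in\mathbb D,\ Q(f)\ge q\}.$$

Each rule has weights $w_i(f)\ge0$ that sum to one and depend on the data only through $H_1,\dots,H_n$. The estimators are
$$\widehat M(f)=\sum_i w_i(f)Y_i,\qquad \widehat Q(f)=\min\Big\{y:\sum_i w_i(f)\mathbb 1(Y_i\le y)>\tau\Big\}.$$
In a balanced trial, $H=(X,A)$, the rule treats with probability $f(X)$, and $w_i(f)\propto A_if(X_i)+(1-A_i)\{1-f(X_i)\}$. This gives estimators (4) and (5) of FWW, with the largest minimizer taken in (5). Estimated propensity scores and multi-stage regimes are also covered. We assume throughout that suprema over $\mathbb D$ are measurable.

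The primal and dual values are
$$\widehat V(q)=\sup\{\widehat M(f):\widehat Q(f)\ge q\},\qquad \widehat D(q)=\inf_{\lambda\ge0}\ \sup_{f\in\mathbb D}\big[\widehat M(f)+\lambda\{\widehat Q(f)-q\}\big],\tag{1}$$
with the sign convention of display (9) in FWW. We call $f$ a *$(\lambda,\delta)$-maximizer* if $\widehat M(f)+\lambda\widehat Q(f)$ is within $\delta$ of its supremum. A *dual solution* is an exact maximizer at an optimal multiplier $\widehat\lambda$. We measure the error of a rule by the larger of its regret and its constraint violation:
$$\operatorname{Err}_q(f)=\max\{V(q)-M(f),\ q-Q(f)\}\ \ge 0 .$$

### 2.2 A Motivating Example

Consider a balanced trial with $X\equiv1$, potential outcomes $Y^*(0)\sim\mathrm{Unif}[0,1]$ and $Y^*(1)\sim\mathrm{Unif}[-1,3]$, and $\tau=1/4$. The logistic rule treats with probability $\pi=(1+e^{-\beta})^{-1}$, where $|\beta|\le2$. Then
$$M=\frac{1+\pi}{2},\qquad Q=\frac{1-\pi}{4-3\pi},\qquad V(q)=\frac12+\frac{1-4q}{2(1-3q)}\quad(0.1\le q\le0.2).$$
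The class is convex and the frontier is strictly concave, so the population problem has no duality gap. At $q=1/5$ the optimal rule is a fair coin, and the primal solution has error $\mathcal O_P(n^{-1/2})$. Yet Theorem 4 shows that a dual solution $\widetilde\beta$ meeting the sample constraint satisfies
$$n^{1/3}\{V(q)-M(\widetilde\beta)\}\ \xrightarrow{d}\ (125/144)^{1/3}\,T,\tag{2}$$
where $T$ is strictly positive and has a universal law.

## 3 Lagrangian Solutions for an Arbitrary Class

### 3.1 Reachable Quantiles

Our first result needs one condition, which concerns only the outcome.

**(A1)** On a compact interval $I$, the law of $Y$ given $H$ has a density satisfying $p(y\mid H)\le e^{L|y-y'|}p(y'\mid H)$ for all $y,y'\in I$.

This holds on every compact interval for Gaussian outcome models with bounded mean and variance bounded away from zero, such as the motivating example of FWW.

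**Theorem 1.** *Assume (A1), and let $0<\lambda_0<\lambda_1<\infty$. There is a constant $C$, depending only on $L,|I|,\lambda_0,\lambda_1$, such that for every $n$ and every class $\mathbb D$ there is a random set $\mathcal S\subset\{Y_1,\dots,Y_n\}$ with*
$$\mathbb E|\mathcal S|\le Cn^{1/3}$$
*and the following property. For all $\lambda\in[\lambda_0,\lambda_1]$ and $\delta\ge0$, every $(\lambda,\delta)$-maximizer $f$ with $\widehat Q(f)\in I$ satisfies $\operatorname{dist}(\widehat Q(f),\mathcal S)\le C\sqrt\delta$.*

*Proof.* The argument is given in Appendix A. ∎

With $\delta=0$, the theorem says that exact maximizers reach only $\mathcal O(n^{1/3})$ of the order $n$ outcomes in $I$. The constant does not involve the dimension or complexity of $\mathbb D$.

### 3.2 Regret and Duality Gap

To pass to the population, we assume that the constraint binds and that the class can be estimated.

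**(A2)** There are $0<v_0\le v_1$ with $v_0(x'-x)\le V(x)-V(x')\le v_1(x'-x)$ for all $x<x'$ in $I$. Moreover, $\sup_f|\widehat M-M|=o_P(1)$ and $\sup_f|\widehat Q-Q|=o_P(n^{-1/3})$.

The second requirement is weaker than the usual uniform root-$n$ rate. The frontier need not be concave.

**Theorem 2.** *Assume (A1) and (A2), and let $\delta_n=o(n^{-2/3})$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$,*
$$\limsup_{n}\int_I\mathbb P\Big\{\operatorname{Err}_q(f)\le\varepsilon n^{-1/3}\text{ for some }\lambda\ge0\text{ and some }(\lambda,\delta_n)\text{-maximizer }f\Big\}\,dq\le C\varepsilon,\tag{3}$$
$$\limsup_{n}\int_I\mathbb P\big\{\widehat D(q)-\widehat V(q)\le\varepsilon n^{-2/3}\big\}\,dq\le C\sqrt\varepsilon.\tag{4}$$
*In particular, for almost every $q\in I$, no sequence of such maximizers has error $o_P(n^{-1/3})$.*

*Proof.* The argument is given in Appendix B. ∎

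**Remark 3.** The obstruction comes from the scale on which the constraint is written. The constraint $\widehat Q(f)\ge q$ is equivalent to $\sum_iw_i(f)\mathbb 1(Y_i<q)\le\tau$, which is linear in the weights. When the weights form a compact convex set, dualizing this form leaves no gap, by the minimax theorem. Dualizing the quantile form of the same constraint leaves the gap in (4).

## 4 Statistical Theory for Logistic Rules

Consider a trial with $\mathbb P(A=1\mid X)=1/2$, bounded $X\in\mathbb R^d$ and $\mathbb EY^2<\infty$. The rules are $f(x,\beta)=(1+e^{-x^\top\beta})^{-1}$, with $\beta$ in a compact set $\mathcal B$. Write
$$c(\beta)=2\big[Af(X,\beta)+(1-A)\{1-f(X,\beta)\}\big].$$
We fix $q$ and assume that the population problem is regular and has no duality gap.

**(A3)** (i) The $\tau$-th quantile is unique for each $\beta\in\mathcal B$. Near $q$, the density $p(y\mid X,A)$ is continuously differentiable in $y$, and it and its derivative are bounded.

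(ii) For some $\lambda^*>0$, the function $M+\lambda^*Q$ has a unique maximizer $\beta^*$ on $\mathcal B$. This point is interior, $Q(\beta^*)=q$, and $p_*=\mathbb E\{c(\beta^*)p(q\mid X,A)\}>0$.

(iii) The Hessian $-\Omega$ of $M+\lambda^*Q$ at $\beta^*$ is negative definite, and $J=\nabla Q(\beta^*)^\top\neq0$.

Define
$$\Gamma=(J\Omega^{-1}J^\top)^{-1},\qquad\sigma^2=\mathbb E\{c(\beta^*)^2p(q\mid X,A)\},\qquad\kappa=\Big(\frac{2\lambda^*\sigma}{p_*\Gamma}\Big)^{2/3}.$$
Then $V(q)=M(\beta^*)$, and the implicit function theorem gives $V'(q)=-\lambda^*$ and $V''(q)=-\Gamma$.

Let $W$ be a two-sided standard Brownian motion and let $\mathcal C$ be the least concave majorant of $W(t)-t^2$. Let $T$ be the smallest positive point at which the two functions agree. Both $T$ and $\mathcal C(0)$ are almost surely positive.

**Theorem 4.** *Assume (A3). With probability tending to one, there is a dual solution $\widetilde\beta$ with $\widehat Q(\widetilde\beta)\ge q$. For any choice of it, jointly,*
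$$n^{1/3}\{V(q)-M(\widetilde\beta)\}\xrightarrow{d}\lambda^*\kappa T,$$
$$n^{1/3}(\widehat\lambda-\lambda^*)\xrightarrow{d}-\tfrac12\Gamma\kappa\,\mathcal C'(0),\qquad n^{2/3}\{\widehat D(q)-\widehat V(q)\}\xrightarrow{d}\tfrac12\Gamma\kappa^2\,\mathcal C(0).$$
*If $\widehat\beta$ is a primal solution, then*
$$\widehat M(\widehat\beta)-\widehat M(\widetilde\beta)=\widehat\lambda\{\widehat Q(\widetilde\beta)-\widehat Q(\widehat\beta)\}+\mathcal O_P(n^{-2/3}),\tag{5}$$
*and $n^{1/3}$ times either side converges in law to $\lambda^*\kappa T$.*

*Proof.* The argument is given in Appendices C and D. ∎

By (5), the bound in Theorem 2 of FWW is asymptotically an equality, and its order is $n^{-1/3}$. The variable $\mathcal C'(0)/2$ has Chernoff's distribution (Groeneboom, 2011, Remark 2.7), so the multiplier behaves like a Grenander estimator.

In Section 2.2 we have $\lambda^*=25/8$, $\Gamma=375/8$ and $\sigma^2=p_*=5/8$, which gives (2). In that example (A3) holds at every $q\in[0.1,0.2]$, so each such $q$ is within $\mathcal O_P(n^{-1/3})$ of a reachable quantile. By Fatou's lemma, the order $n^{1/3}$ in Theorem 1 cannot be improved.

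The loss can be removed. With probability tending to one, there are dual solutions $\widetilde\beta_-$ and $\widetilde\beta_+$ with $\widehat Q(\widetilde\beta_-)<q<\widehat Q(\widetilde\beta_+)$. Define
$$\bar\beta=(1-\alpha)\widetilde\beta_-+\alpha\widetilde\beta_+,\qquad\text{where}\quad(1-\alpha)\widehat Q(\widetilde\beta_-)+\alpha\widehat Q(\widetilde\beta_+)=q.\tag{6}$$
This is the primal recovery step of Dantzig and Wolfe (1960), applied to the parameters so that the result is again a logistic rule. Let $\mathbb P_n$ be the empirical measure and put $\xi_n=p_*^{-1}\mathbb P_n[c(\beta^*)\{\mathbb 1(Y\le q)-\tau\}]$, an average of bounded centered variables.

**Theorem 5.** *Assume (A3). Both $\beta=\bar\beta$ and $\beta=\widehat\beta$ satisfy*
$$Q(\beta)-q=\xi_n+\mathcal O_P(n^{-2/3}),\qquad V(q)-M(\beta)=\lambda^*\xi_n+\mathcal O_P(n^{-2/3}).$$
*In particular, $\operatorname{Err}_q(\bar\beta)=\mathcal O_P(n^{-1/2})$.*

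*Proof.* The argument is given in Appendix D. ∎

**Remark 6.** The overshoot of $\widetilde\beta$ is much larger than safety requires. Replace $q$ in (6) by $q+z_n$, where $n^{-1/2}\ll z_n\ll n^{-1/3}$. The same proof shows that $Q(\bar\beta)\ge q$ with probability tending to one, at regret $\mathcal O_P(z_n)$.

## 5 Extension to Group Fairness

Let $G_1,\dots,G_K$ be the indicators of disjoint covariate groups of positive probability. Let $Q_k$ and $\widehat Q_k$ be the quantiles within group $k$, and impose $Q_k(\beta)\ge q_k$ for every $k$. We now read $Q,\widehat Q,q,\lambda$ as $K$-vectors, both in (1) and in (A3). Thus (A3)(i) holds in each group, all $\lambda_k^*$ and all $p_k=\mathbb E\{G_kc(\beta^*)p(q_k\mid X,A)\}$ are positive, and the Jacobian $J$ has rank $K$.

The matrix $\Gamma=(J\Omega^{-1}J^\top)^{-1}$ has entries $\Gamma_{jk}=-\partial^2V/\partial q_j\partial q_k$. A positive off-diagonal entry means that the two protections compete: raising one threshold increases the marginal cost of the other.

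Let $F_n$ be the event that some dual solution satisfies all $K$ constraints. The next result holds whether these are the sample or the population constraints.

**Theorem 7.** *Assume (A3) with $K\ge2$.*

*(a) If $\Gamma_{jk}<0$ for all $j\ne k$, then $\mathbb P(F_n)\to1$.*

*(b) If, for some $j$, $\Gamma_{jk}>0$ for all $k\ne j$, then $\limsup_n\mathbb P(F_n)\le1/2$.*

*(c) For any $\Gamma$, the quantities $n^{1/3}|Q_k(\widetilde\beta)-q_k|$ are bounded away from zero and infinity in probability, uniformly over groups and dual solutions.*

*(d) For any $\Gamma$, with probability tending to one there are dual solutions $\widetilde\beta_0,\dots,\widetilde\beta_K$ and convex weights $\alpha_l$ with $\sum_l\alpha_l\widehat Q(\widetilde\beta_l)=q$. For $\bar\beta=\sum_l\alpha_l\widetilde\beta_l$, both $Q(\bar\beta)-q$ and $V(q)-M(\bar\beta)$ are $\mathcal O_P(n^{-1/2})$.*

*Proof.* The argument is given in Appendix E. ∎

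For two groups, (a) and (b) cover every case except $\Gamma_{12}=0$, and both occur. Take three equally likely strata $X=(1,0),(0,1),(1,1)$, with $\mathcal B=[-2,2]^2$ and $\tau=1/4$. The first two strata are the groups, with outcomes as in Section 2.2 and $q_1=q_2=1/7$. In the third, let $Y^*(a)\sim\mathrm{Unif}[a\eta,1+a\eta]$.

Condition (A3) holds at $\eta=0$ with $\beta^*=(\log3,\log3)$, and by perturbation it holds for small $|\eta|$. The matrix $J$ is a multiple of the identity, and the logistic function has negative second derivative at $2\log3$. Hence $\Gamma_{12}$ has the sign of $\eta$.

## 6 Discussion

Dualizing a sample quantile changes the statistical rate of a fairness-oriented ITR. Under (A3), one should therefore report the average of the dual solutions that surround the threshold, and not a single dual solution.

Our lower bounds concern global maximizers of the Lagrangian in (1), up to a tolerance $o(n^{-2/3})$. FWW obtain gradients by sigmoid smoothing. Smoothing or early stopping that exceeds this tolerance defines a different estimator, which we have not analyzed. Theorems 4, 5 and 7 require a finite $\beta^*$, while Theorems 1 and 2 also cover deterministic rules. The sign patterns of $\Gamma$ outside Theorem 7(a) and (b) remain open.

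## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. *International Conference on Machine Learning*.

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, **1** 225–245.

Chamon, L. F. O., Paternain, S., Calvo-Fullana, M. and Ribeiro, A. (2023). Constrained learning with non-convex losses. *IEEE Transactions on Information Theory*, **69** 1739–1760.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, **42** 1564–1597.

Cunha, D. and Zaman, M. H. (2026). Policy optimization under quantile constraints with an application to medical supply procurement for camps for forcibly displaced people. *arXiv:2612.22889*.

Dantzig, G. B. and Wolfe, P. (1960). Decomposition principle for linear programs. *Operations Research*, **8** 101–111.

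Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, **11** 399–417.

Fang, E. X., Wang, Z. and Wang, L. (2023). Fairness-oriented learning for optimal individualized treatment rules. *Journal of the American Statistical Association*, **118** 1733–1746.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, **81** 79–109.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, **16**. arXiv:1011.0028.

Jung, W., Cho, M., Park, J. and Sung, Y. (2022). Quantile constrained reinforcement learning: A reinforcement learning framework constraining outage probability. *Advances in Neural Information Processing Systems*, **35**.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18** 191–219.

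Lei, C. and Qu, A. (2026). Risk-aware quantile learning for personalized dynamic treatment regimes. *arXiv:2608.05434*.

Linn, K. A., Laber, E. B. and Stefanski, L. A. (2017). Interactive Q-learning for quantiles. *Journal of the American Statistical Association*, **112** 638–649.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18** 1269–1283.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, **28** 1083–1104.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society: Series B*, **65** 331–355.

Rahimi, H. S., Pougkakiotis, S. and Kalogerias, D. (2026). Constrained learning with universally learnable concept classes. *arXiv:2608.08414*.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, **26** 305–321.

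van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, **113** 1243–1254.

Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statistics & Probability Letters*, **20** 81–84.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, **68** 1010–1018.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, **107** 1106–1118.

# Appendix

Throughout, $r=n^{-1/3}$, and the constant $C$ may change from line to line.

## A Proof of Theorem 1

An affine change of the outcome reduces the claim to $I=[0,1]$. The outcomes in $I$ are almost surely distinct.

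**Step 1: The set $\mathcal S$.** Put $c_0=\lambda_0/4$, $\psi(x)=c_0(2x-x^2)$ and $\Lambda=[\lambda_0/2,\lambda_1]$. Let $\mathcal K$ be the set of indices $k$ such that $Y_k\in I$ and $Y_k=\widehat Q(f)$ for some $f$. For $k\in\mathcal K$, define
$$\mu_k=\sup\{\widehat M(f):\widehat Q(f)=Y_k\},\qquad m_k=\mu_k+\psi(Y_k).$$
Let $\mathcal S$ consist of those $Y_i$ for which $i$ maximizes $m_k+\lambda Y_k$ over $\mathcal K$ for some $\lambda\in\Lambda$.

Let $f$ be a $(\lambda,\delta)$-maximizer with $\lambda\in[\lambda_0,\lambda_1]$ and $x=\widehat Q(f)\in I$. Then $\lambda'=\lambda-\psi'(x)\in\Lambda$, and $\psi(y)+\lambda'y$ differs from $\lambda y-c_0(y-x)^2$ by a constant. If $i$ is a maximizing index for $\lambda'$, then
$$\mu_i+\lambda Y_i-c_0(Y_i-x)^2\ \ge\ \widehat M(f)+\lambda x\ \ge\ \mu_i+\lambda Y_i-\delta .$$
Hence $|Y_i-x|\le\sqrt{\delta/c_0}$. It remains to bound $\mathbb E|\mathcal S|$.

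Define
$$U(x)=\min_{\lambda\in\Lambda}\max_{k\in\mathcal K}\{m_k+\lambda(Y_k-x)\},\qquad x\in\mathbb R,$$
with $U(x)=-\lambda_1x$ if $\mathcal K$ is empty. The function $U$ is concave, and $\ell(x)=-U'(x+)$ is nondecreasing with values in $\Lambda$. For $i\in\mathcal K$ we have $U(Y_i)\ge m_i$, with equality when $Y_i\in\mathcal S$.

**Step 2: Conditioning on a window.** Divide $I$ into windows of length $h=1/\lceil n^{1/3}\rceil$, and fix one of them, $(s,s+h)$. Let $N$ be the number of outcomes in it, and let $S$ be the number of points of $\mathcal S$ in it.

Let $\mathcal G$ record all the $H_i$, the indices and values of the outcomes outside the window, and the order of those inside. Write $\mathbb E_{\mathcal G}$ for conditional expectation, and relabel the inside outcomes as $y_1<\dots<y_N$. Given $\mathcal G$, the vector $y$ has density $\rho(y)\propto\prod_ip(y_i\mid H_i)$ on the simplex
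$$\Sigma=\{s<y_1<\dots<y_N<s+h\}.$$
By (A1), $\log\rho$ is $L$-Lipschitz in each coordinate.

Which observation equals $\widehat Q(f)$ depends only on the weights and on the order of the outcomes. It therefore does not change as $y$ moves in $\Sigma$. In particular, $\mathcal K$ is determined by $\mathcal G$. If $\mathcal K$ is empty or $N=0$, then $S=0$, so we exclude these cases.

Each $m_k$ is nondecreasing in every $y_i$ and is $(1+2c_0)$-Lipschitz in the supremum norm. Consequently $U(x;y)$ is nondecreasing in every $y_i$ and is $B$-Lipschitz in $y$, where $B=1+2c_0+\lambda_1$. For fixed $x$ and almost every $y$,
$$\partial_iU(x;y)\ge0,\qquad\sum_i\partial_iU(x;y)\le B.\tag{7}$$

**Step 3: Integration by parts.** Put $t_i=(y_i-s)/h$ and $u_i(y)=U(y_i;y)$. Define a Lipschitz vector field on $\Sigma$ by
$$v_i(y)=u_i(y)-(1-t_i)U(s;y)-t_iU(s+h;y).$$
Its continuous extension has $v_1=0$ on $\{y_1=s\}$, $v_i=v_{i+1}$ on $\{y_i=y_{i+1}\}$, and $v_N=0$ on $\{y_N=s+h\}$. So it is tangent to every facet of $\Sigma$.

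Let $\theta$ be the oscillation of $\ell$ on the window. Then $|v_i|\le h\theta$, and the divergence theorem applied to $\rho v$ gives
$$\mathbb E_{\mathcal G}\operatorname{div}v=-\mathbb E_{\mathcal G}\,v^\top\nabla\log\rho\le LNh\,\mathbb E_{\mathcal G}\theta.\tag{8}$$

We next bound the divergence from below. For small $z>0$, monotonicity gives $u_i(y+ze_i)\ge U(y_i+z;y)$, so $\partial_iu_i\ge-\ell(y_i)$. If $y_i\in\mathcal S$, we have the stronger inequality
$$u_i(y+ze_i)\ge m_i(y+ze_i)\ge m_i(y)=u_i(y),$$
so $\partial_iu_i\ge0$. Since $\ell\ge\lambda_0/2$, almost everywhere
$$\partial_iu_i\ge-\ell(y_i)+\tfrac12\lambda_0\mathbb 1(y_i\in\mathcal S).$$
Let $\bar\ell=\{U(s)-U(s+h)\}/h$ be the average of $\ell$ on the window. Using (7), we obtain
$$\operatorname{div}v\ge\tfrac12\lambda_0S-\sum_i\{\ell(y_i)-\bar\ell\}-2B.$$

Define the discrepancy
$$R=\sup_{s\le x\le s+h}\big|\#\{i:y_i\le x\}-N(x-s)/h\big|.$$
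As $\ell$ is monotone, Stieltjes integration by parts gives $|\sum_i\{\ell(y_i)-\bar\ell\}|\le\theta R$. Together with (8), this yields
$$\tfrac12\lambda_0\,\mathbb E_{\mathcal G}S\le2B+\mathbb E_{\mathcal G}(\theta R)+LNh\,\mathbb E_{\mathcal G}\theta.\tag{9}$$

**Step 4: The size of $R$.** Condition (A1) implies $p(\cdot\mid H)\le e^L$ on $I$. By the Chernoff bound, the event $\mathcal E=\{N\le2e^Lnh\}\in\mathcal G$ fails with probability at most $\exp(-n^{2/3}/6)$. On $\mathcal E$, we have $h\sqrt N\le C$ and $\sqrt N+Nh\le Cn^{1/3}$.

Let $\bar y_i=s+(i-\frac12)h/N$. The definition of $R$ gives $\|y-\bar y\|_\infty\le hR/N$, and hence $|\log\rho(y)-\log\rho(\bar y)|\le LhR$. Under the uniform law $\mathbb P_0$ on $\Sigma$, the inequality of Massart (1990) states that $\mathbb P_0(R>z\sqrt N)\le2e^{-2z^2}$. Therefore, on $\mathcal E$,
$$\mathbb E_{\mathcal G}R^2\le\frac{\mathbb E_0(R^2e^{LhR})}{\mathbb E_0(e^{-LhR})}\le CN.\tag{10}$$

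**Step 5: Summing over windows.** We bound $\theta$ by
$$\Theta=\frac1h\int_{s+h}^{s+2h}\ell-\frac1h\int_{s-h}^{s}\ell .$$
Since $h\Theta$ is a signed sum of four values of $U$, we have $|\Theta(y)-\Theta(\bar y)|\le4BR/N$. By the Cauchy–Schwarz inequality and (10), the conditional covariance of $\Theta$ and $R$ is at most $(4B/N)\mathbb E_{\mathcal G}R^2\le C$ on $\mathcal E$. Thus, on $\mathcal E$,
$$\mathbb E_{\mathcal G}(\theta R)\le C\sqrt N\,\mathbb E_{\mathcal G}\Theta+C.$$
Substituting in (9), and using $S\le n$ off $\mathcal E$, we get
$$\mathbb ES\le C+Cn^{1/3}\,\mathbb E\Theta .$$
The function $\ell$ is the same for all windows. The sum of the $\Theta$'s therefore telescopes and is at most $2\lambda_1$. There are $\lceil n^{1/3}\rceil$ windows, so $\mathbb E|\mathcal S|\le Cn^{1/3}$. ∎

## B Proof of Theorem 2

Apply Theorem 1 with $[\lambda_0,\lambda_1]=[v_0/2,2v_1]$. Fix $\eta>0$ and put $d_n=\sup|\widehat M-M|+\sup|\widehat Q-Q|$.

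We first locate the multiplier. Suppose that $[x-\eta,x+\eta]\subset I$, $\widehat Q(f)\ge x$, $\lambda\ge0$, and
$$\widehat M(f)+\lambda x+\delta\ge\sup_g\{\widehat M(g)+\lambda\widehat Q(g)\}.\tag{11}$$
If $d_n<\eta$, then $\widehat M(f)\le V(x)+(1+v_1)d_n$. The right side of (11) is at least $V(x')-d_n+\lambda(x'-d_n)$ for every $x'\in I$. Taking $x'=x\pm\eta$ gives
$$\lambda(\eta-d_n)\le v_1\eta+(2+v_1)d_n+\delta,\qquad\lambda(\eta+d_n)\ge v_0\eta-(2+v_1)d_n-\delta .$$
So $\lambda\in[\lambda_0,\lambda_1]$ once $d_n$ and $\delta$ are below a constant depending only on $\eta,v_0,v_1$.

Work on the event that $d_n$ is this small and $\sup|\widehat Q-Q|\le\varepsilon r$. Its probability tends to one. Let $n$ be large, and let $q\in I$ be at distance at least $2\eta$ from the endpoints.

For (3), let $f$ be a $(\lambda,\delta_n)$-maximizer with $\operatorname{Err}_q(f)\le\varepsilon r$. Then $Q(f)\ge q-\varepsilon r$. Also, $Q(f)\ge q+z$ with $0\le z\le\eta$ implies $v_0z\le V(q)-M(f)\le\varepsilon r$. Thus $|\widehat Q(f)-q|\le C\varepsilon r$.

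Now (11) holds with $x=\widehat Q(f)$, and Theorem 1 gives $\operatorname{dist}(q,\mathcal S)\le C\varepsilon r$. The set of such $q$ has length at most $2C\varepsilon r|\mathcal S|$. By Fubini's theorem, the left side of (3) is at most $C\varepsilon+4\eta$, with $C$ free of $\eta$. Let $\eta\to0$.

For (4), suppose $\widehat D(q)-\widehat V(q)\le\varepsilon r^2$. Then some $\lambda\ge0$ and some feasible $f$ satisfy (11) with $x=q$ and $\delta=2\varepsilon r^2$. It follows that $\lambda\in[\lambda_0,\lambda_1]$, that $f$ is a $(\lambda,\delta)$-maximizer, and that $0\le\widehat Q(f)-q\le\delta/\lambda_0$. Theorem 1 gives $\operatorname{dist}(q,\mathcal S)\le C\sqrt\varepsilon\,r$, and we conclude as before.

Finally, if some sequence of maximizers has error $o_P(r)$ at $q$, the integrand in (3) tends to one at $q$ for every $\varepsilon$. By Fatou's lemma, these $q$ form a null set. ∎

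## C Local Expansion of the Dual Problem

We treat all $K\ge1$ together; Section 4 is the case $K=1$, $G_1\equiv1$. Write $P$ for expectation over one observation, and define
$$\zeta_k(\beta,y)=G_kc(\beta)\{\mathbb 1(Y\le y)-\tau\},\qquad\xi_{n,k}=\mathbb P_n\zeta_k(\beta^*,q_k)/p_k,$$
$$\sigma_k^2=\mathbb E\{G_kc(\beta^*)^2p(q_k\mid X,A)\},\qquad a_k=\lambda_k^*\sigma_k/p_k>0.$$
Let $\widehat{\mathcal L}=\widehat M+\lambda^{*\top}\widehat Q$. For $\beta=\beta^*+rb\in\mathcal B$, put
$$Z_n(b)=r^{-2}\{\widehat{\mathcal L}(\beta)-\widehat{\mathcal L}(\beta^*)\},\qquad t_n(b)=r^{-1}\{\widehat Q(\beta)-q\}.$$
Let $W_1,\dots,W_K$ be independent two-sided Brownian motions. We abbreviate van der Vaart and Wellner (1996) as VW.

**Lemma 8.** *Under (A3), the following hold.*

*(a) Uniformly over bounded $b$, $\widehat Q(\beta)-Q(\beta)=-\xi_n+\mathcal O_P(r^2)$ and $t_n(b)=Jb+o_P(1)$.*

*(b) In the topology of locally uniform convergence, $Z_n$ converges in law to $Z(b)=\sum_ka_kW_k((Jb)_k)-\frac12b^\top\Omega b$.*

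*(c) For some constants $c_1,C>0$, the variables $\sup_b\{Z_n(b)+c_1|b|^2\}$ and $\sup_b\{|t_n(b)|-C|b|\}$ are $\mathcal O_P(1)$.*

*Proof.* The functions $\zeta_k(\beta,y)$ and their $\beta$-derivatives are products of bounded Lipschitz parametric families with indicators of half-lines. They form bounded classes with polynomial uniform covering numbers, and so are Donsker. The families $c(\beta)$ and $c(\beta)Y$ and their derivatives are Donsker as well. Since $Pc(\beta)=1$,
$$\sup_{\mathcal B}|\widehat M-M|+\sup_{\mathcal B}|\nabla\widehat M-\nabla M|=\mathcal O_P(n^{-1/2}).\tag{12}$$
Uniqueness of the quantiles and compactness imply that $Q$ is continuous and that $\sup_{\mathcal B}|\widehat Q-Q|=o_P(1)$.

Choose a small ball $\mathcal N$ about $\beta^*$. On it, $Q$ is twice continuously differentiable by the implicit function theorem. Also $p_k(\beta,y)=\partial_yP\zeta_k(\beta,y)$ is Lipschitz and bounded away from zero for $y$ near $q_k$. There are no ties near $q_k$, so $|\mathbb P_n\zeta_k(\beta,\widehat Q_k(\beta))|\le2/n$ on $\mathcal N$ with probability tending to one. Hence $\sup_{\mathcal N}|\widehat Q-Q|=\mathcal O_P(n^{-1/2})$.

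For a bounded class with polynomial uniform covering numbers and second moments at most $s^2\le1$, Corollary 5.1 of Chernozhukov et al. (2014) gives
$$\mathbb E\sup_g|(\mathbb P_n-P)g|\le C\big\{s\sqrt{\log(e/s)/n}+\log(e/s)/n\big\}.$$
We apply this to $\zeta_k(\beta,y)-\zeta_k(\beta,y')$, with $y,y'$ near $q_k$ and $|y-y'|\le n^{-1/2}\log n$. The bound is $\mathcal O(n^{-3/4}\log n)=o(r^2)$. A Taylor expansion of $P\zeta_k$ in $y$ then gives, uniformly on $\mathcal N$,
$$\widehat Q_k(\beta)-Q_k(\beta)=-\frac{(\mathbb P_n-P)\zeta_k(\beta,Q_k(\beta))}{p_k(\beta,Q_k(\beta))}+o_P(r^2).$$
Replacing the denominator by $p_k$, and the first argument of $\zeta_k$ by $\beta^*$, costs $\mathcal O_P(n^{-1/2})|\beta-\beta^*|$. Therefore
$$\widehat Q_k(\beta)-Q_k(\beta)=-\xi_{n,k}-p_k^{-1}E_{n,k}(Q_k(\beta)-q_k)+\mathcal O_P(n^{-1/2})|\beta-\beta^*|+o_P(r^2),\tag{13}$$
where $E_{n,k}(z)=(\mathbb P_n-P)\{\zeta_k(\beta^*,q_k+z)-\zeta_k(\beta^*,q_k)\}$.

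The processes $t\mapsto r^{-2}E_{n,k}(rt)$ have limiting covariances equal to those of $\sigma_kW_k$. They are asymptotically uncorrelated because the groups are disjoint. On bounded intervals their summands are uniformly $\mathcal O(r)$, their increments have variance at most $C|t-t'|$, and the underlying classes have bounded VC index. The central limit theorem for changing classes (VW, Theorem 2.11.22) gives joint convergence to $(\sigma_kW_k)_k$. With (12), (13) and the symmetry of $W_k$, this proves (a) and (b).

For (c) we follow Lemma 4.1 of Kim and Pollard (1990). The maximal inequality for VC classes (VW, Theorem 2.14.1) gives $\mathbb E\sup_{|z|\le s}E_{n,k}(z)^2\le Cs/n$ for small $s$. Apply Chebyshev's inequality on the shells $(j-1)r\le|z|\le jr$. For each $\epsilon>0$, the probability that $|E_{n,k}(z)|>\epsilon z^2+xr^2$ for some small $z$ is at most
$$\sum_{j\ge1}\frac{Cj}{\{\epsilon(j-1)^2+x\}^2},$$
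which tends to zero as $x\to\infty$. For small $\epsilon$, the negative definite Hessian absorbs the term $\epsilon z^2$. Together with (12) and (13), this proves (c) on $\mathcal N$. Outside $\mathcal N$, (c) follows from uniform consistency, compactness and the uniqueness of $\beta^*$. ∎

Since $\min\{b^\top\Omega b:Jb=t\}=t^\top\Gamma t$, the maximum of $Z$ over $\{Jb=t\}$ is
$$\mathcal Z(t)=\sum_ka_kW_k(t_k)-\tfrac12t^\top\Gamma t .$$
Let $\Psi(u)=\max_t\{\mathcal Z(t)+u^\top t\}$, and let $\mathcal A(u)$ be the compact set of maximizers.

**Lemma 9.** *Almost surely: (a) $\Psi$ has a unique minimizer $u^*$; (b) no point of any $\mathcal A(u)$ has a zero coordinate; (c) if $K=1$, every $\mathcal A(u)$ has at most two points.*

*Proof.* (a) The minimizers of $\Psi$ are the negatives of the supergradients at $0$ of the least concave majorant of $\mathcal Z$. For each $t_0$, the process $\mathcal Z(t_0+t)-\mathcal Z(t_0)+t_0^\top\Gamma t$ has the law of $\mathcal Z$. So the probability that the majorant is differentiable at $t_0$ does not depend on $t_0$. A finite concave function is differentiable almost everywhere, and Fubini's theorem shows that this probability is one.

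(b) A maximizer with $t_k=0$ would force $W_k(z)\le C|z|$ near zero for some finite $C$. This contradicts the law of the iterated logarithm.

(c) By (b), three maximizers would lie in disjoint compact intervals $I_1<I_2<I_3$ with rational endpoints and $0\notin I_2$. Fix such intervals. Take a smooth compactly supported $g$ that equals one on $I_2$ and vanishes on $I_1\cup I_3\cup\{0\}$. Write $W_1=\chi g+W'$, where $\chi$ is a nondegenerate normal variable independent of $W'$.

Given $W'$, the maxima of $\mathcal Z(t)+ut$ over $I_1$ and $I_3$ agree for exactly one $u$, since their difference is strictly monotone in $u$. At that $u$, the maximum over $I_2$ agrees with them for only one value of $\chi$. This event has probability zero. ∎

All remaining claims concern limits of probabilities, so it suffices to prove them along a subsequence of any given subsequence. Along a suitable one, $Z_n$, $t_n$ and the two variables in Lemma 8(c) converge jointly in law. By the almost sure representation theorem (VW, Theorem 1.10.4), we may assume that they converge almost surely.

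Let $u_n=(\widehat\lambda-\lambda^*)/r$. Let $\mathcal D_n$ be the set of $b$ for which $\beta^*+rb$ is a dual solution, and let $\mathcal T_n=t_n(\mathcal D_n)$. Define $\Psi_n(u)=\sup_b\{Z_n(b)+u^\top t_n(b)\}$. The dual objective at $\lambda=\lambda^*+ru$ is
$$\widehat{\mathcal L}(\beta^*)-\lambda^{*\top}q+r^2\Psi_n(u).\tag{14}$$

**Lemma 10.** *Almost surely, for large $n$, $\widehat\lambda$ exists, the sets $\mathcal D_n$ are nonempty and uniformly bounded, and $0\in\operatorname{conv}\mathcal T_n$. Moreover, $u_n\to u^*$, $\Psi_n(u_n)\to\Psi(u^*)$, and $\sup_{t\in\mathcal T_n}\operatorname{dist}(t,\mathcal A(u^*))\to0$.*

*Proof.* By Lemma 8(c), for bounded $u$ the supremum defining $\Psi_n$ can be restricted to a fixed bounded set. Hence $\Psi_n\to\Psi$ locally uniformly. These functions are convex and $\Psi$ has a unique minimizer. So the minimizers $u_n$ exist for large $n$ and converge to $u^*$. In particular, every $\widehat\lambda_k$ is positive.

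The function $\Psi_n$ is a maximum of finitely many affine functions, one for each value $x$ of $\widehat Q$. Consider one that is active at $u_n$, and take a convergent sequence $\beta_j\to\beta$ with $\widehat Q(\beta_j)=x$ that approaches its value. Each $\widehat Q_k$ is upper semicontinuous, by the equivalence in Remark 3, so $\widehat Q(\beta)\ge x$. Continuity of $\widehat M$ and positivity of $\widehat\lambda$ force equality, and $\beta$ is a dual solution. Thus $0\in\partial\Psi_n(u_n)=\operatorname{conv}\mathcal T_n$.

Finally, Lemma 8(c) bounds $\mathcal D_n$. Any limit point $b$ of these sets maximizes $Z(b)+u^{*\top}Jb$, so $Jb\in\mathcal A(u^*)$. ∎

We also use the following consequence of the stationarity of $M+\lambda^{*\top}Q$ at $\beta^*$:
$$V(q)-M(\beta)=\lambda^{*\top}\{Q(\beta)-q\}+\mathcal O(|\beta-\beta^*|^2).\tag{15}$$

## D Proofs of Theorems 4 and 5

Let $K=1$. By Lemmas 9 and 10, $\mathcal A(u^*)=\{T_-,T_+\}$ with $T_-<0<T_+$. These points are the ends of the linear piece over zero of the least concave majorant of $\mathcal Z$. That piece has slope $-u^*$ and height $\Psi(u^*)>0$ at zero.

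For large $n$, the set $\mathcal T_n$ has points of both signs. Its positive points converge to $T_+$ and its negative points to $T_-$. By Brownian scaling, $\mathcal Z(\kappa t)$ has the law of $\frac12\Gamma\kappa^2\{W(t)-t^2\}$. Hence
$$\big(T_+,\ u^*,\ \Psi(u^*)\big)\overset d=\big(\kappa T,\ -\tfrac12\Gamma\kappa\,\mathcal C'(0),\ \tfrac12\Gamma\kappa^2\mathcal C(0)\big).$$
Lemma 8(a) and (15) now give the limits of the regret and the multiplier.

We turn to the primal problem. For $|s|\le n^{-2/5}$, consider the continuous function
$$s\mapsto\mathbb P_n\big[c(\beta^*+sJ^\top)\{\mathbb 1(Y<q)-\tau\}\big].$$
Uniformly in $s$, it equals $-p_*|J|^2s+\mathcal O_P(n^{-1/2})$. So it has a zero with probability tending to one. All weights are positive, so at that zero $\widehat Q$ is the smallest outcome not below $q$, which is $q+\mathcal O_P(1/n)$. We thus have a point $b_n=o_P(1)$ with $0\le t_n(b_n)=\mathcal O_P(r^2)$.

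Next, observe that
$$\widehat M(\beta^*+rb)=\widehat{\mathcal L}(\beta^*)-\lambda^*q+r^2\{Z_n(b)-\lambda^*t_n(b)/r\}.$$
A primal solution $\widehat b$ maximizes the expression in braces over $\{t_n\ge0\}$. At $b_n$ this expression is $o_P(1)$. Lemma 8(c) therefore gives $\widehat b=\mathcal O_P(1)$ and $t_n(\widehat b)=\mathcal O_P(r)$, that is,
$$\widehat Q(\widehat\beta)=q+\mathcal O_P(r^2).\tag{16}$$
It follows that $J\widehat b=o_P(1)$, and so $Z_n(\widehat b)\le o_P(1)$. The maximum of the expression in braces is thus $o_P(1)$. Comparing with (14),
$$r^{-2}\{\widehat D(q)-\widehat V(q)\}=\Psi_n(u_n)+o_P(1),$$
which gives the limit of the duality gap. Equation (5) and the limit of its two sides follow from (16) and the identity
$$\widehat M(\widehat\beta)-\widehat M(\widetilde\beta)=\widehat\lambda\{\widehat Q(\widetilde\beta)-q\}-\{\widehat D(q)-\widehat V(q)\}.$$
This proves Theorem 4.

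The expansions for $\widehat\beta$ in Theorem 5 follow from (16), Lemma 8(a) and (15). For the averaged estimator we allow any $K$. All dual solutions lie within $\mathcal O_P(r)$ of $\beta^*$, and $Q$ is twice continuously differentiable there. So, by Lemma 8(a),
$$Q(\bar\beta)=\sum_l\alpha_lQ(\widetilde\beta_l)+\mathcal O_P(r^2)=\sum_l\alpha_l\widehat Q(\widetilde\beta_l)+\xi_n+\mathcal O_P(r^2)=q+\xi_n+\mathcal O_P(r^2).\tag{17}$$
Applying (15) completes the proof. ∎

## E Proof of Theorem 7

The set $\mathcal A(u^*)$ is compact and avoids the coordinate hyperplanes. Lemmas 8(a) and 10 therefore give (c). They also show that, with probability tending to one, the sample and population constraints agree on every dual solution. Part (d) follows from $0\in\operatorname{conv}\mathcal T_n$, Carathéodory's theorem, (17) and (15).

For (a) and (b) we use an exchange argument of the kind in Topkis (1978). Let $t,t'\in\mathcal A(u^*)$, and swap their coordinates in a set $\mathcal J\subset\{1,\dots,K\}$. In the sum of the two objective values, the Brownian and linear terms do not change. The sum cannot increase, so
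$$\sum_{j\in\mathcal J}\sum_{k\notin\mathcal J}\Gamma_{jk}(t_j-t_j')(t_k-t_k')\le0.\tag{18}$$

(a) Suppose that $t-t'$ had coordinates of both signs. Taking $\mathcal J=\{j:t_j>t_j'\}$ would make the left side of (18) positive. Hence $\mathcal A(u^*)$ is totally ordered in the coordinatewise order.

Any subsequence of $\mathcal T_n$ has a further subsequence that converges in the Hausdorff metric to a compact set $\mathcal T\subset\mathcal A(u^*)$ with $0\in\operatorname{conv}\mathcal T$. The greatest element of $\mathcal T$ is therefore nonnegative, and by Lemma 9(b) all its coordinates are positive. It follows that $\mathcal T_n$ contains a positive vector for all large $n$. Thus $\mathbb P(F_n)\to1$.

(b) Let $E_+$ be the event that $\mathcal A(u^*)$ meets the open positive orthant, and let $E_-$ be the event that it meets the open negative orthant. Inequality (18) with $\mathcal J=\{j\}$ shows that these events are disjoint.

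The process $\mathcal Z(-t)$ has the same law as $\mathcal Z(t)$. By the uniqueness in Lemma 9(a), this reflection replaces $u^*$ by $-u^*$ and $\mathcal A(u^*)$ by its negative. So $\mathbb P(E_+)=\mathbb P(E_-)\le1/2$.

Outside $E_+$, every point of the compact set $\mathcal A(u^*)$ has a negative coordinate. By Lemma 10, the same holds for $\mathcal T_n$ for all large $n$. Therefore $\limsup_n\mathbb P(F_n)\le\mathbb P(E_+)\le1/2$. ∎
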